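# Exact Limits of Three Step Inverse Free Kurchatov-Like Methods at Non-Differentiable Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three step inverse free Kurchatov-like methods of Argyros, Shakhno, Yarmola, Regmi and Shrestha at a solution where the derivative jumps across one hyperplane. The jump is measured by a number $\kappa>1$, which in finite dimensions is the ratio of the one-sided Jacobian determinants. In Banach spaces the methods converge locally, at least linearly, if $\kappa<2$. In the plane they can diverge for every $\kappa>2$. For one scalar equation the threshold is 3. We then allow any fixed polynomial update of the approximate inverse that has order at least two. The supremum of the Banach space thresholds is $1+d^2$ for updates of degree at most $d$, and $1+4^{m-2}$ for updates using $m$ operator products. Thus the five products of the original methods allow thresholds arbitrarily close to 65, and none larger. Our nearly optimal updates have order two, but quadratic growth in $d$ persists for every fixed order.

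*Key words and phrases.* Banach space; divided difference; Kurchatov method; inverse free method; non-differentiable operator; Markov inequality.

## 1. Introduction

Let $E_1,E_2$ be real Banach spaces, let $\Omega\subset E_1$ be open, and let $F:\Omega\to E_2$ be continuous. We are interested in a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

at which $F$ has no derivative.

Ulm [11] and Moser [7] replaced the inversion in Newton's method by a polynomial update of an approximate inverse $T_n$. Versions with divided differences appear in [2,3]. The methods introduced in [1] make three substeps with each $T_n$. We write them as

$$\begin{aligned}
y_n&=x_n-T_nF(x_n),\\
z_n&=y_n-T_nF(y_n),\\
x_{n+1}&=z_n-T_nF(z_n),\\
T_{n+1}&=T_n\,p(K_{n+1}T_n),
\end{aligned}\tag{1.2}$$

where $p$ is a real polynomial and $K_{n+1}$ is given by one of the rules

$$\begin{aligned}
&\text{(K1)}\quad [2y_n-x_n,x_n;F], &&\text{(K2)}\quad [2x_{n+1}-z_n,z_n;F],\\
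&\text{(K3)}\quad [2x_{n+1}-x_n,x_n;F], &&\text{(K4)}\quad [x_{n+1},x_{n+1};F].
\end{aligned}$$

Here $[u,v;F]$ is a bounded linear operator with $[u,v;F](u-v)=F(u)-F(v)$. The first three rules are of Kurchatov type: their nodes are a *base* $v$ and its reflection $2u-v$ in a *centre* $u$. Rule (K4) gives the derivative wherever it exists. Methods (1.4)–(1.7) of [1] are these four rules with

$$p_6(s)=\sum_{i=0}^5(1-s)^i,$$

evaluated with five operator products.

Every polynomial expression in $T$ and $K$ that maps $E_2$ to $E_1$ has the form $Tp(KT)$. Put $\psi(s)=sp(s)$. The *degree* of the update is $\deg p$, and its *order* is the multiplicity of $s=1$ as a zero of $1-\psi$. Thus $p_6$ has order six. We always assume order at least two, that is,

$$p(1)=1,\qquad p'(1)=-1. \tag{1.3}$$

This is the condition for $T_n$ to converge locally quadratically to $K^{-1}$ when $K$ is fixed.

Non-differentiable operators are named in [1] as an application of the divided difference variants, and two of its test problems contain absolute values. However, the Lipschitz condition used there forces differentiability near $x^*$, and the solutions of both test problems lie away from the kinks. We determine what happens when the solution lies on a kink. Write $\nu_+=\max\{\nu,0\}$.

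**Definition 1.1.** *A solution $x^*$ is a corner of ratio $\kappa$ if, near $x^*$,*

$$F(x)=H(x)+\big(\ell(x-x^*)\big)_+\,c,$$

*where $H$ is continuously differentiable, $A=H'(x^*)$ is boundedly invertible, $\ell$ is a bounded linear functional, $c\in E_2$, and $\kappa=1+\ell A^{-1}c>1$.*

In finite dimensions $\kappa=\det(A+c\ell)/\det A$. Exchanging the two sides of the hyperplane replaces this ratio by its reciprocal. At a corner we use

$$[u,v;F]=[u,v;H]+\vartheta\,c\ell. \tag{1.4}$$

Here $[u,v;H]$ is the integral or the coordinatewise divided difference of $H$. The number $\vartheta\in[0,1]$ is the scalar divided difference of $\nu_+$ at $\ell(u-x^*)$ and $\ell(v-x^*)$. If these nodes coincide, $\vartheta$ is the derivative, or any number in $[0,1]$ if both vanish. Formula (1.4) covers the integral divided difference of $F$, and also the coordinatewise one when $\ell$ is a coordinate.

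**Definition 1.2.** *Method (1.2) is locally convergent at $x^*$ if there is $r>0$ such that $x_n\to x^*$ whenever $T_0=[u,v;F]^{-1}$ and $x_0,u,v$ lie in the open ball $S(x^*,r)$. Its tolerance is the supremum of the numbers $\bar\kappa\ge1$ such that it is locally convergent at every corner of ratio less than $\bar\kappa$, in all real Banach spaces. The scalar tolerance is defined in the same way for $E_1=E_2=\mathbb R$.*

These choices of $T_0$ include those used in [1] for the four methods. Our main results are the following values.

| Update and rule | Tolerance | Scalar tolerance |
|---|---|---|
| $p_6$, (K1)–(K3) | $2$ | $3$ |
| $p_6$, (K4) | $2$ | $2$ |
| supremum over degree $\le d$, (K1)–(K3) | $1+d^2$ | at least $1+2d^2$ |
| supremum over $m\ge2$ products, (K1)–(K3) | $1+4^{m-2}$ | at least $1+2\cdot4^{m-2}$ |

The closest earlier work on kinks that we know concerns methods that invert. In finite dimensions the semismooth Newton method converges superlinearly at every corner [10]. The scalar secant method at such solutions was analysed in [9]. Hernández and Rubio [6] introduced continuity conditions on divided differences that admit a jump of small norm. Our conditions place no bound on the norm of the jump, and to our knowledge no exact threshold was known for an inverse free method.

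The pairing of Markov's inequality with Chebyshev polynomials is borrowed from stabilized Runge–Kutta methods [5, Section IV.2]. Chebyshev scaling of the inversion iteration for a fixed matrix is used in [8]. We do not use the convergence theorem of [1].

Section 2 proves convergence and Section 3 gives the matching counterexamples. Sections 4 and 5 contain examples and conclusions.

## 2. Convergence

Let $x^*$ be a corner of ratio $\kappa$. The iterates are unchanged if $F$ and $T_n$ are replaced by $A^{-1}F$ and $T_nA$. We may therefore assume $E_1=E_2$, $A=I$ and $x^*=0$. Define

$$w=\frac{c}{\kappa-1},\quad P=w\ell,\quad Q=I-P,\quad D(t)=Q+tP,\quad f(\nu)=\nu+(\kappa-1)\nu_+ .$$

Then $\ell w=1$, so $P$ and $Q$ are complementary projections. We use the equivalent norm $\|Qx\|+|\ell x|$. For every $\varepsilon>0$ there is $r_0>0$ such that, for $x,u,v\in S(0,r_0)$,

$$\|F(x)-Qx-f(\ell x)w\|\le\varepsilon\|x\|,\qquad \|[u,v;F]-D(k)\|\le\varepsilon, \tag{2.1}$$

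where $k=1+(\kappa-1)\vartheta\in[1,\kappa]$.

Define the polynomial

$$\mu(s)=\frac{\psi(s)-1}{s-1}.$$

By (1.3), $\mu(1)=0$. For $\sigma>1$, we call $p$ *admissible on* $(0,\sigma]$ if (1.3) holds and

$$|\mu|<1\ \text{ and }\ \psi>0\ \text{ on }(0,\sigma],\qquad \psi\le1\ \text{ on }(0,1]. \tag{2.2}$$

In particular, $p>1$ on $(0,1)$ and $0<p<1$ on $(1,\sigma]$.

**THEOREM 2.1.** *Let $p$ be admissible on $(0,\sigma]$ and let $x^*$ be a corner of ratio $\kappa$. Assume one of the following:*

*(i) $\kappa<\sigma$, and the rule is any of (K1)–(K4);*

*(ii) $E_1=E_2=\mathbb R$, $\kappa<2\sigma-1$, and the rule is any of (K1)–(K3).*

*Then (1.2) is locally convergent at $x^*$. Moreover, there are $C_0$ and $q<1$ such that, for all starting data in a sufficiently small ball,*

$$\|x_n-x^*\|\le C_0q^{3n}\|x_0-x^*\|.$$

*Proof.* Put

$$\underline t=\frac1{4\kappa}\min_{1/2\le s\le\sigma}p(s),$$

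so that $0<\underline t\le 1/(4\kappa)$. Choose $0<\eta<1/(4\kappa)$ so small that

$$\kappa(1+\eta)\le\sigma\ \text{ in case (i)},\qquad (1+\eta)\Big(1+\frac{\kappa-1}{2-4\kappa\eta}\Big)\le\sigma\ \text{ in case (ii)}. \tag{2.3}$$

Write an operator as $T=D(t)+Z$ with $t=\ell Tw$, so that $PZP=0$. For $0<\zeta<1$, let $\mathcal T$ be the set of operators with

$$\underline t\le t\le1+\eta,\qquad \max\{\|QZQ\|,\|QZP\|,\|PZQ\|\}\le\zeta .$$

Take $\varepsilon=\zeta^2$ in (2.1). The number $\zeta$ will be decreased finitely many times. Constants in $O(\cdot)$ depend only on $p$ and $\kappa$.

*Step 1. If $T\in\mathcal T$, $\|K-D(k)\|\le\zeta^2$, $k\in[1,\kappa]$ and $s=kt\le\sigma$, then $Tp(KT)\in\mathcal T$.*

The part of $\psi(D(s)+Y)$ that is linear in $Y$ equals

$$\psi'(1)QYQ+\mu(s)(QYP+PYQ)+\psi'(s)PYP,$$

as one checks by expanding the powers of $D(s)+Y$. For $K=D(k)$ we have $Tp(KT)=D(1/k)\,\psi(D(s)+D(k)Z)$. Since $\psi'(1)=0$ and $PZP=0$, it follows for all $K$ under consideration that

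$$Tp(KT)=D(tp(s))+\mu(s)(QZP+PZQ)+O(\zeta^2). \tag{2.4}$$

We claim that $\underline t<tp(s)<1+\eta$.

- If $s\le1$, then $tp(s)\le\psi(s)\le1$. If $s>1$, then $tp(s)<t\le1+\eta$.
- If $s\le1/2$, then $tp(s)>t\ge\underline t$. If $s>1/2$, then $t>1/(2\kappa)$ and $tp(s)\ge2\underline t$.

The permitted pairs $(t,k)$ form a compact set, so these inequalities hold with a margin independent of $\zeta$. Also $\max_{[\underline t,\sigma]}|\mu|<1$. Hence (2.4) proves Step 1 for small $\zeta$.

*Step 2. Each substep with $T\in\mathcal T$ decreases $V(x)=\|Qx\|+|f(\ell x)|$ by a fixed factor.*

The function $V$ is $\kappa$-Lipschitz, and $\|x\|\le V(x)\le\kappa\|x\|$. For $x\in S(0,r_0)$ and $\nu=\ell x$, (2.1) gives

$$x-TF(x)=(\nu-tf(\nu))w+O(\zeta\|x\|). \tag{2.5}$$

For $\nu\neq0$, the ratio $|f(\nu-tf(\nu))|/|f(\nu)|$ equals

$$\begin{cases}1-t,&\nu<0,\ t\le1,\\ \kappa(t-1),&\nu<0,\ t>1,\\ 1-\kappa t,&\nu>0,\ \kappa t\le1,\\ t-1/\kappa,&\nu>0,\ \kappa t>1.\end{cases}$$

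All four values are at most

$$q_0=\max\{1-\underline t,\ \kappa\eta,\ 1+\eta-1/\kappa\}<1 .$$

For small $\zeta$ we obtain $V(x-TF(x))\le qV(x)$ with $q=(1+q_0)/2$.

*Step 3. If $T_n\in\mathcal T$ and $3\kappa\|x_n\|<r_0$, the number $k$ belonging to $K_{n+1}$ satisfies $kt\le\sigma$, unless the solution has been reached.*

In case (i) this is (2.3). In case (ii) let the nodes be $v$ and $2u-v$. The centre $u$ comes from the base $v$ by one or three substeps with the same $t$. If $v=0$, the solution has been reached.

For small $\zeta$, (2.5) shows that a substep from $x<0$ lands at a point not exceeding $2\eta|x|$. By Step 2, $|f|$ decreases along substeps. Hence every later point obtained from $x$ with the same $t$ is also at most $2\eta|x|$.

If $v<0$, we get $2u-v\le(1+4\eta)|v|$, and so

$$\vartheta\le\frac{1+4\eta}{2+4\eta}\le\frac1{2-4\kappa\eta}.$$

If $v>0$ and $\kappa t\le\sigma$, then $kt\le\sigma$ directly. Finally, let $v>0$ and $\kappa t>\sigma$. By (2.5), for small $\zeta$ the first substep gives a point $v'<0$, and $|v'|\le\kappa v$ by Step 2. Thus $u\le2\kappa\eta v$ and $2u-v\le-(1-4\kappa\eta)v$. Again $\vartheta\le1/(2-4\kappa\eta)$. Now (2.3) gives $kt\le\sigma$.

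*Step 4. Induction.* Take $r=r_0/(3\kappa)$. By (2.1), $T_0=D(1/k)+O(\zeta^2)$ for some $k\in[1,\kappa]$. Thus $T_0\in\mathcal T$ for small $\zeta$.

Suppose that $T_n\in\mathcal T$ and $V(x_n)\le q^{3n}V(x_0)$. By Step 2 the same bound holds with $n+1$ in place of $n$. The points $x_n,y_n,z_n,x_{n+1}$ have norm at most $\kappa\|x_0\|$, so the nodes of $K_{n+1}$ lie in $S(0,r_0)$. Steps 3 and 1 give $T_{n+1}\in\mathcal T$, unless the solution has been reached, in which case all later iterates equal it. Returning to the original norm completes the proof. ∎

We need two families of admissible polynomials. Let $C_d$ be the Chebyshev polynomial, $C_d(\cos\varphi)=\cos d\varphi$.

**LEMMA 2.2.** *(a) Let $j\ge2$ be even, and let $g(s)=\prod_i(1-s/s_i)$ with $s_1=1$ and all $s_i\ge1$. If $|g|<1$ on $(0,\sigma]$, then $p=(1-g^j)/s$ is admissible on $(0,\sigma]$ and has order at least $j$.*

*(b) Let $d\ge1$, $1/2\le\lambda<1$ and $\delta=(1-\lambda)/d^2$. Put*

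$$\tilde p(s)=1-\frac\lambda2\left(1-C_d\Big(1-\frac{2(s-1)}{\lambda d^2}\Big)\right),\qquad p(s)=(1-\delta)\tilde p(s)+\delta(2-s). \tag{2.6}$$

*Then $p$ is admissible on $(0,1+\lambda d^2]$.*

*Proof.* (a) We have $\psi=1-g^j\in(0,1]$ on $(0,\sigma]$. On $[0,2]$ every factor of $g$ has modulus at most 1, so $|g(s)|\le|1-s|$. Hence $|1-\psi(s)|<|1-s|$ for $0<s<2$, $s\ne1$. For $2\le s\le\sigma$ we have $|1-\psi(s)|<1\le s-1$.

(b) Condition (1.3) follows from $C_d(1)=1$ and $C_d'(1)=d^2$.

For $1<s\le1+\lambda d^2$, write $s-1=\lambda d^2\sin^2\varphi$. Then $\tilde p=1-\lambda\sin^2d\varphi$. Since $|\sin d\varphi|\le d|\sin\varphi|$,

$$\max\{1-\lambda,\,2-s\}\le\tilde p\le1 .$$

Therefore $2-s\le p<1$, and

$$p\ge(1-\delta)(1-\lambda)+\delta(1-\lambda d^2)=(1-\lambda)^2+\delta\lambda>0 .$$

It follows that $\max\{0,2-s\}<\psi<s$, which is (2.2) on this interval.

For $0<s<1$, write $1-s=\lambda d^2\sinh^2\varphi$ with $\varphi>0$. Then $\tilde p=1+\lambda\sinh^2d\varphi$ and $d\varphi\le\sqrt{(1-s)/\lambda}$. The coefficient of $u^{2i}$ in $\sinh^2u$ is $2^{2i-1}/(2i)!\le3^{1-i}$. Hence

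$$1<\tilde p\le1+\sum_{i\ge1}(3\lambda)^{1-i}(1-s)^i\le\frac1s .$$

Also $1<2-s\le1/s$. Thus $s<\psi\le1$, which gives (2.2). ∎

**REMARK 2.3.** *Case (i) of Theorem 2.1 uses only (2.1) and the fact that the nodes stay near $x^*$. It therefore also covers the nodes $x_{n+1}+\alpha_iF(x_{n+1})$, $i=1,2$, tested in [1].*

## 3. Divergence

In the plane, the motion along the kink can be used to prescribe the motion across it.

**LEMMA 3.1.** *Fix $p$ satisfying (1.3), a ratio $\kappa>1$, one of the rules (K1)–(K4), and nonzero numbers $\nu_0=-1,\nu_1,\dots,\nu_{3N}$. Let $k_{n+1}$ be the value of the rule for the scalar function $f$ when $x_n,y_n,z_n,x_{n+1}$ are replaced by $\nu_{3n},\dots,\nu_{3n+3}$. Put*

$$t_0=1,\qquad t_{n+1}=t_np(k_{n+1}t_n), \tag{3.1}$$

*and assume that $t_0,\dots,t_{N-1}$ are nonzero.*

*Then there is $F:\mathbb R^2\to\mathbb R^2$ with a corner of ratio $\kappa$ at $0$, with $H\in C^\infty$, and there is a sequence of starting points tending to $0$, with the following property. For each of these points, $T_0=F'(x_0)^{-1}=I$ leads to*

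$$x_N=(0,\lambda\nu_{3N}),\qquad T_N=\operatorname{diag}(1,t_N)$$

*for some $\lambda>0$. From then on the iteration stays on the second axis and coincides there with (1.2) for $f$.*

*Proof.* Put $a_j=10^{-j!}$ for $j\ge1$. Then $a_{j+1}=a_j^{j+1}\le a_j/10$. For $i\ge0$ let $\lambda_i=a_{3N(i+1)+1}$ and define

$$X_{i,h}=(a_{3Ni+h+1},\ \lambda_i\nu_h)\quad(0\le h<3N),\qquad X_{i,3N}=(0,\lambda_i\nu_{3N}).$$

Let $F_0(\xi,\nu)=(\xi,f(\nu))$ and $D(t)=\operatorname{diag}(1,t)$. For $j=3Ni+h+1$ with $0\le h<3N$, set

$$B_j=D(t_{\lfloor h/3\rfloor})^{-1}(X_{i,h}-X_{i,h+1})-F_0(X_{i,h}).$$

The first component of $B_j$ is $-a_{j+1}$ or $0$. The second is $O(\lambda_i)$, and $\lambda_i\le a_{j+1}$. Thus $\|B_j\|\le Ca_j^{j+1}$ with $C$ independent of $j$.

Choose an even function $\chi\in C^\infty(\mathbb R)$ that equals 1 for $3/4\le|\xi|\le5/4$ and is supported in $1/2\le|\xi|\le3/2$. Define

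$$G(\xi)=\sum_{j\ge1}\chi(\xi/a_j)B_j,\qquad F(\xi,\nu)=F_0(\xi,\nu)+G(\xi).$$

The terms have disjoint supports, and the $l$-th derivative of the $j$-th term is $O(a_j^{j+1-l})$ for each fixed $l$. So $G$ is smooth and all its derivatives vanish at 0. The origin is a corner of ratio $\kappa$, with $H(x)=x+G(\xi)$. The integral and coordinatewise divided differences of this $H$ coincide.

Start from $x_0=X_{i,0}$, where $F'=I$. Suppose that $n<N$, $x_n=X_{i,3n}$ and $T_n=D(t_n)$. By the definition of $B_j$, the three substeps give $X_{i,3n+1}$, $X_{i,3n+2}$ and $X_{i,3n+3}$.

For (K1)–(K3), the base has first coordinate $a_j$ for some $j$, and the reflected node has first coordinate in $[-a_j,-0.8a_j]$. At both nodes $G=B_j$, so the divided difference of $G$ vanishes. For (K4), $G'$ vanishes at the node. Since $f$ is positively homogeneous, in every case $K_{n+1}=D(k_{n+1})$. Hence $T_{n+1}=D(t_{n+1})$.

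This proves the formulas for $x_N$ and $T_N$. The last assertion follows from $G(0)=G'(0)=0$. ∎

**THEOREM 3.2.** *For $p=p_6$, the tolerance is 2 for each of (K1)–(K4). The scalar tolerance is 3 for (K1)–(K3) and 2 for (K4).*

*Proof.* Lemma 2.2(a) with $g=1-s$ and $j=6$ shows that $p_6$ is admissible on $(0,\sigma]$ for every $\sigma\in(1,2)$. Theorem 2.1 gives convergence below the stated thresholds.

For the converse, note that $p_6(s)<0$ for $s>2$ and $p_6(s)>0$ for $s\le0$. If the iteration for $f$ reaches a state with $x_n\ne0$ and $T_n<0$, then all later $T_n$ are negative and every substep increases $|x|$. So the iteration cannot converge to 0.

Let $\kappa>2$. Apply Lemma 3.1 with $N=1$ and $\nu_1=\nu_2=\nu_3=\Lambda>0$. For each rule, $k_1\to\kappa$ as $\Lambda\to\infty$. For large $\Lambda$ we get $t_1=p_6(k_1)<0$, and local convergence fails in $\mathbb R^2$.

Let $\kappa>3$, $F=f$, $x_0<0$ and $T_0=t\in(1/\kappa,1)$. This $T_0$ is the inverse of a divided difference with nodes arbitrarily close to 0. We have $x_1=(1-t)^3x_0\ne0$. For (K1)–(K3), the centre is $(1-t)v$ or $(1-t)^3v$, where $v<0$ is the base. Thus $tK_1\to(1+\kappa)/2>2$ as $t\to1$. For $t$ close to 1 we get $T_1<0$, however small $|x_0|$ is.

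Finally, consider (K4) with $\kappa>2$ and $F(x)=f(x)+x^2$. Take $x_0=-\delta$ and $T_0=F'(x_0)^{-1}=1/(1-2\delta)$. For small $\delta>0$,

$$y_0=\frac{\delta^2}{1-2\delta}>0,\qquad z_0\sim-(\kappa-1)\delta^2,\qquad x_1=z_0\,\frac{-2\delta-z_0}{1-2\delta}>0 .$$

Then $K_1T_0>2$, so $T_1<0$. Since $F$ and $F'$ are positive on $(0,\infty)$, all later $T_n$ are negative and the iterates increase. ∎

The next theorem shows how far a different update can raise the threshold. We use Markov's inequality [4, Section 5.1]: a real polynomial of degree at most $d$ that is bounded in modulus by $M$ on $[\alpha,\beta]$ has derivative bounded there by $2d^2M/(\beta-\alpha)$.

**THEOREM 3.3.** *Fix one of the rules (K1)–(K3) and $d\ge1$. The supremum of the tolerances of all updates of degree at most $d$ satisfying (1.3) is $1+d^2$. The upper bound already holds in $\mathbb R^2$, with $H\in C^\infty$ and $T_0=F'(x_0)^{-1}$.*

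*Proof.* By Theorem 2.1, the polynomial (2.6) has tolerance at least $1+\lambda d^2$. Letting $\lambda\to1$ gives the lower bound.

Now fix any such $p$ and any $\kappa'>1+d^2$. Since $p$ is not constant, there is $b\ge3$ with $|p(s)|\ge1$ for $|s|\ge b$.

Let $\mathcal R_N$ be the set of values of $t_N$ in (3.1) for $(k_1,\dots,k_N)\in[1,\kappa']^N$. It is a compact interval containing 1. Taking $k_1=1$ shows that $\mathcal R_N\subset\mathcal R_{N+1}$. Let $\mathcal R$ be the closure of the union of these intervals. Then

$$tp(kt)\in\mathcal R\qquad\text{for all }t\in\mathcal R,\ k\in[1,\kappa'].$$

Suppose that $\mathcal R\subset[0,\infty)$ and $\tau=\sup\mathcal R<\infty$. Every $s\in[1,\kappa'\tau]$ equals $kt$ with $t=\min\{s,\tau\}\in[1,\tau]\subset\mathcal R$ and $k\in[1,\kappa']$. Hence $0\le tp(s)\le\tau$, and so

$$0\le p(s)\le\tau\qquad(1\le s\le\kappa'\tau).$$

Markov's inequality for $p-\tau/2$ gives

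$$1=|p'(1)|\le\frac{d^2\tau}{\kappa'\tau-1}.$$

Thus $\kappa'\le d^2+1/\tau\le d^2+1$, a contradiction.

Therefore some $\mathcal R_N$ contains a negative number or a number greater than $b$. The value $t_N$ is continuous in $(k_1,\dots,k_N)$ and equals 1 at $(1,\dots,1)$. So there are $k_1,\dots,k_N$ in the open interval $(1,\kappa')$ with

$$t_N=0\quad\text{or}\quad t_N>b. \tag{3.2}$$

Stopping at the first zero, we may assume that $t_0,\dots,t_{N-1}$ are nonzero.

Take any $\kappa>\kappa'$ such that $(1+\kappa)/2$ is none of the $k_n$. Fix a base $v\ne0$ and let the other node run over the open half-line of the opposite sign. The divided difference of $f$ then takes every value in $(1,\kappa)$. The centre vanishes only for the value $(1+\kappa)/2$. For each of (K1)–(K3) we can therefore choose nonzero $\nu_1,\dots,\nu_{3N}$ successively so that the rule produces $k_1,\dots,k_N$. Indeed, in each iteration the base is fixed first and determines the centre, and the remaining numbers are set to $-1$.

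Apply Lemma 3.1. If $t_N=0$, the iteration stays at $x_N\ne0$ forever. If $t_N>b$, then $|t_n|\ge b$ for all $n\ge N$. Every later substep then multiplies the modulus of the second coordinate by at least $b-1\ge2$. In both cases local convergence fails. Since $\kappa$ can be taken arbitrarily close to $1+d^2$, the theorem follows. ∎

To count products, we start from $T$, $K$ and the two identity operators. Linear combinations with constant coefficients of operators between the same spaces are free, and each composition counts as one product.

**COROLLARY 3.4.** *Fix one of (K1)–(K3) and $m\ge2$. The supremum of the tolerances of updates that satisfy (1.3) and use at most $m$ products is $1+4^{m-2}$. For five products it is 65.*

*Proof.* For $d=2^{m-2}$, the update (2.6) needs one product for $KT$, then $m-2$ squarings through $C_{2i}=2C_i^2-1$, and one final product with $T$. By Theorem 3.3 it remains to show that $m$ products cannot give a larger degree.

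Every computed operator is a combination of alternating words in $T$ and $K$, whose lengths have the same parity. Let $e_i$ and $o_i$ be the largest even and odd lengths after $i$ products. Then $e_0=0$ and $o_0=o_1=1$. A product gives an even length at most $2\max\{e_i,o_i\}$, or an odd length at most $e_i+o_i$. Thus

$$o_{i+1}\le e_i+o_i,\qquad e_{i+1}+o_{i+1}\le\max\{2e_i+o_i,\ 3o_i\}.$$

By induction $e_i+o_i\le2^i+1$. Indeed, $2e_i+o_i\le2(e_i+o_i)-1\le2^{i+1}+1$. Also $3o_i=3$ for $i\le1$, while $3o_i\le3(2^{i-1}+1)\le2^{i+1}+1$ for $i\ge2$. Consequently $2\deg p+1\le o_m\le2^{m-1}+1$, that is, $\deg p\le2^{m-2}$. ∎

The bounds on the scalar tolerance in the last two rows of the table follow from (2.6) and Theorem 2.1(ii).

**REMARK 3.5.** *The updates (2.6) have order two, but a prescribed even order $j$ costs only a constant factor in terms of the degree. In Lemma 2.2(a) take*

$$g(s)=\frac{C_i(\alpha-\beta s)}{C_i(\alpha)},\qquad \alpha>1,\quad \beta=\alpha-\cos\frac{\pi}{2i}.$$

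*All zeros of $g$ are real, the smallest is 1, and $|g|<1$ on $(0,(\alpha+1)/\beta]$. As $\alpha\to1$, the right endpoint tends to $1/\sin^2(\pi/(4i))>16i^2/\pi^2$. So for $d=ji-1$ there is an update of order $j$ with tolerance greater than $16(d+1)^2/(\pi j)^2$.*

## 4. Numerical Examples

**EXAMPLE 4.1.** Change the constant terms in Example 3.2 of [1] so that the solution lies on a kink:

$$\begin{cases}3\xi_1^2\xi_2+\xi_2^2+|\xi_1-1|+2=0,\\ \xi_1^4+\xi_1\xi_2^3+|\xi_2|-1=0.\end{cases}$$

At $x^*=(1,-1)$ the one-sided Jacobians are $\begin{pmatrix}-6\pm1&1\\3&2\end{pmatrix}$, with determinants $-13$ and $-17$. Hence $\kappa=17/13<2$. All four methods with $p_6$ are locally convergent, although $F'(x^*)$ does not exist.

**EXAMPLE 4.2.** Let $F=f$ and use (K1) or (K2). For $x_n<0$ and $T_n=t<1$ we have

$$x_{n+1}=(1-t)^3x_n,\qquad K_{n+1}T_n=\begin{cases}t,&t\le1/2,\\[2pt] \dfrac{1+\kappa(2t-1)}2,&t>1/2.\end{cases} \tag{4.1}$$

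For $T_0=(1+\kappa)/(2\kappa)$ this gives $K_1T_0=1$. So for every $p$ satisfying (1.3), the sequence $T_n$ is constant and

$$x_n=\Big(\frac{\kappa-1}{2\kappa}\Big)^{3n}x_0 .$$

This $T_0$ is permitted by Definition 1.2. For these two rules, therefore, no update and no restriction on $\kappa>1$ can make the rate in Theorem 2.1 superlinear.

**EXAMPLE 4.3.** Let $g(s)=(1-s)^2(1-4s/15)$ and $p_4=(1-g^2)/s$. This update has order four. It uses five products: three for $M=T\,h(KT)$, where $h=(1-g)/s$ is quadratic, and two for $2M-MKM$.

We have $0\le g<1$ on $(0,1]$. On $[1,15/4]$ we have $0\le g\le g(17/6)<0.83$, and on $[15/4,4]$ we have $|g|\le3/5$. By Lemma 2.2(a) and Theorem 2.1, the tolerance is at least 4. With (K1)–(K3) the scalar tolerance is at least 7. Table 1 compares $p_4$ with $p_6$.

TABLE 1. Rounded values from (4.1) for $\kappa=4$, $x_0=-1$, $T_0=0.9$.

| $n$ | $T_n$, $p_6$ | error, $p_6$ | $T_n$, $p_4$ | error, $p_4$ |
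|---|---|---|---|---|
| 0 | 0.900 | 1.00 | 0.900 | 1.00 |
| 1 | −0.331 | 1.00e−03 | 0.307 | 1.00e−03 |
| 2 | −4.55 | 2.36e−03 | 0.806 | 3.33e−04 |
| 3 | −2.93e+04 | 4.03e−01 | 0.430 | 2.44e−06 |
| 4 | | 1.01e+13 | | 4.51e−07 |

## 5. Conclusion

Local convergence of the methods of [1] extends to solutions on a single kink, up to the exact ratio 2. For scalar equations, Kurchatov's reflected node raises this limit to 3. A different polynomial update with the same five products can raise the Banach space limit to any value below 65, and no such update can exceed 65.

The upper bounds concern a fixed polynomial in $T_n$ and $K_{n+1}$. They do not cover restarts, scaling by computed norms, or updates that use earlier divided differences. We have not determined the best scalar tolerance for a given degree, the exact optimum among updates of order four, or the thresholds when several kinks meet at the solution.
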